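# The Sample Complexity of Noisy Monotone Variational Inequalities in Hilbert Space for Every Modulus of Continuity

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study variational inequalities in an infinite-dimensional real Hilbert space. The operator is monotone with a concave modulus of continuity $\omega$, and a solution lies within distance $R$ of the starting point. The operator is observed through unbiased estimates of variance at most $\sigma^2$, where $\sigma>0$. For all sufficiently large $N$, the best worst-case expected residual attainable with $N$ evaluations is, up to absolute constants, the root of
$$\varepsilon=\omega\big(Re^{-\varepsilon\sqrt N/\sigma}\big).$$
A double inertial relaxed Tseng-type algorithm that is given $\omega,R,\sigma$ attains this bound, and the lower bound covers all randomized methods. For $L$-Lipschitz operators, with $\kappa=LR/\varepsilon$ above an absolute constant, reaching expected residual $\varepsilon$ takes $\Theta(\kappa+\sigma^2\varepsilon^{-2}\ln^2\kappa)$ evaluations. For unconstrained smooth convex minimization it takes $\Theta(\sqrt\kappa+\sigma^2\varepsilon^{-2}\ln^2\kappa)$. These two results also hold in all sufficiently large finite dimensions. For unbiased gradient estimates, the second closes the gap between $\ln\kappa$ and $\ln^3\kappa$ left by Foster et al.

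**Keywords:** variational inequality problem; uniformly continuous; double inertial step; stochastic oracle; lower complexity bound

## 0 Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $A:H\to H$. The variational inequality problem (VIP) asks for $z\in C$ such that
$$\langle Az,y-z\rangle\ge0,\qquad\forall y\in C .$$
With $N_C$ denoting the normal cone, the residual of $y\in C$ is
$$r(y)=\operatorname{dist}\big(0,\,Ay+N_C(y)\big).$$
It vanishes exactly at solutions, and it equals $\|Ay\|$ when $C=H$.

Tseng's method [2] maps a point $x$ to
$$\mathcal T(x)=s+\lambda(Ax-As),\qquad s=P_C(x-\lambda Ax).$$
Following the double inertial idea of Yao et al. [3], Wei, Liu and Wang [1] studied the scheme
$$\begin{cases}x_k=v_k+\theta_k(v_k-v_{k-1}),\\ v_{k+1}=(1-\xi_k)\big[v_k+\alpha(v_k-v_{k-1})\big]+\xi_k\mathcal T(x_k).\end{cases}\tag{1}$$
They proved weak convergence for a class of quasimonotone operators that are uniformly continuous but need not be Lipschitz. The inertial terms are meant to speed up the method, and the evidence for this in Ref. [1] is numerical. Two questions follow. How much does the lack of Lipschitz continuity cost? Can a scheme of this form be optimal?

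We answer both for monotone operators with noisy evaluations. For exact evaluations of Hölder operators, see Zhang [4].

Under noise, averaged extragradient and Tseng steps make the gap function smaller than $\varepsilon$ with $O(\varepsilon^{-2})$ evaluations [5, 6]. The residual is more delicate, even for Lipschitz gradients. Put $\kappa=LR/\varepsilon$. Building on the recursive regularization of Allen-Zhu [7], Foster et al. [8] proved the bounds
$$\Omega\Big(\sqrt\kappa+\frac{\sigma^2}{\varepsilon^2}\ln\kappa\Big)\qquad\text{and}\qquad O\Big(\sqrt\kappa\,\ln\kappa+\frac{\sigma^2}{\varepsilon^2}\ln^3\kappa\Big)$$
for making the gradient of a smooth convex function small. Recursive regularization was carried over to minimax and constrained monotone problems in Refs. [9, 10]. Yoon and Loizou [12] obtained a near-optimal method for stochastic monotone equations from the dual anchoring of Ref. [11]. We know of no earlier lower bound for these problems with more than one power of the logarithm.

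This paper shows that the correct power is two. Theorem 2 gives the optimal residual for every concave modulus $\omega$, in infinite dimension and for large sample sizes. Informally, reaching residual $\varepsilon$ costs
$$\frac{\sigma^2}{\varepsilon^2}\,\ln^2\frac{R}{\omega^{-1}(\varepsilon)}$$
evaluations. Theorem 3 determines the complexity of Lipschitz monotone problems and of unconstrained smooth convex problems, for every $\sigma>0$ and all large $\kappa$, in infinite or sufficiently high dimension.

The upper bound uses scheme (1) with $\alpha=0$ and $\theta_k=\xi_k=1/2$, with $\mathcal T$ replaced by an averaged block of regularized Tseng steps. Without the inertial term, the outer recursion is recursive regularization. With it, the errors of the stages add in squares. Our analysis compares every stage with one terminal point, an idea taken from dual anchoring [11]. In view of Ref. [12], we claim no priority for the upper bound for Lipschitz monotone equations.

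The main contribution is the lower bound. It uses two known devices, zero-chains [13] and random masking of the next coordinate [14]. The new ingredients are two chains of length $J^2$ with Lipschitz constant only $e^{O(J)}$, along which the residual stays above a constant while each newly revealed coordinate is at most one. The first is a bounded monotone operator and the second is the gradient of a convex function.

## 1 Preliminaries

**Definition 1** A *modulus* is a continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$ and $\omega(t)>0$ for $t>0$. The operator $A$ has modulus $\omega$ if $\|Ax-Ay\|\le\omega(\|x-y\|)$ for all $x,y$.

Every uniformly continuous map on a convex set has such a modulus. If $A$ is given only on $C$, then $A\circ P_C$ extends it with the same modulus. The ratio $\omega(t)/t$ is nonincreasing. In particular, for every $\sigma>0$ there is $L\ge0$ with
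$$\omega(t)\le\sigma+Lt,\qquad\forall t\ge0.\tag{2}$$
One may take $L=\sigma/t_0$ for any $t_0>0$ with $\omega(t_0)\le\sigma$.

**Definition 2** An *oracle of noise level $\sigma$* answers a query $x\in H$ with a random vector $\hat Ax$, drawn afresh from a law that depends only on $x$, such that
$$\mathbb E\hat Ax=Ax,\qquad\mathbb E\|\hat Ax-Ax\|^2\le\sigma^2 .$$
A *method with $N$ calls* chooses $N$ queries and then an output in $C$. Each is a measurable function of the earlier answers and of a random seed. The method knows $C$, the starting point and the parameters of the problem class. It has no other access to $A$.

**Lemma 1** [15, 16] If $A$ is continuous and monotone on $C$, then $A+N_C$ is maximal monotone. Hence for $v\in H$ and $h>0$ there is a unique pair $(u,e)$ with $e\in Au+N_C(u)$ and $u+he=v$. This pair depends continuously on $v$.

**Lemma 2** [17] There is an absolute constant $c_1$ with the following property. Let $\varphi$ be $\mu$-strongly convex, with $L'$-Lipschitz gradient and minimizer $y^*$. Started at $p$, the accelerated method AC-SA makes $m$ calls to an oracle of noise level $\sigma$ for $\nabla\varphi$ and returns $y$ with
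$$\mathbb E[\varphi(y)-\varphi(y^*)]\le c_1\Big(\frac{L'\|p-y^*\|^2}{m^2}+\frac{\sigma^2}{\mu m}\Big).$$

The proof in Ref. [17] does not use finite dimensionality. Lemma 2 is needed only for the term $\sqrt\kappa$ in the convex upper bound.

## 2 Algorithm and Convergence Analysis

**Assumptions:**

(A) The VIP has a solution $z$ with $\|z-v_0\|\le R$, where $v_0\in H$ and $R>0$ are given.

(B) $A$ is monotone on $C$ and has modulus $\omega$ on $H$.

(C) $A$ is accessed through an oracle of noise level $\sigma>0$.

**Algorithm 1: Double inertial relaxed Tseng algorithm in stages**

*Initialization:* Choose $\varepsilon>0$ and $\delta\in(0,R]$ with $\omega(\delta)\le\varepsilon$, and $L$ satisfying (2). Put $v_{-1}=y_{-1}=v_0$ and
$$J=\Big\lceil\log_2\frac R\delta\Big\rceil,\qquad h_j=\frac{R}{2^j\varepsilon},\qquad m_j=\Big\lceil40(1+Lh_j)+400(J+1)\frac{\sigma^2}{\varepsilon^2}\Big\rceil .$$
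Perform Steps 1–3 for $j=0,\dots,J$.

*Step 1:* Compute $x_j=v_j+\frac12(v_j-v_{j-1})$.

*Step 2:* Put $\hat Fx=\hat Ax+(x-x_j)/h_j$, $\lambda=20h_j/m_j$ and $p_1=y_{j-1}$. For $t=1,\dots,m_j$, with one call at $p_t$ and one at $s_t$, compute
$$s_t=P_C(p_t-\lambda\hat Fp_t),\qquad p_{t+1}=s_t+\lambda(\hat Fp_t-\hat Fs_t).$$
Let $y_j$ be the average of $s_1,\dots,s_{m_j}$.

*Step 3:* Compute $v_{j+1}=\frac12v_j+\frac12y_j$.

*Output:* Let $\bar A$ be the average of $m_J$ new calls at $y_J$. Return $\tilde y=P_C(y_J-h_J\bar A)$.

Write $g_j=(x_j-y_j)/h_j$, and let $\mathcal G$ be the graph of $A+N_C$. All iterates are square integrable, because $A$ has linear growth.

**Lemma 3** Under (B) and (C), there are random variables $Z_j$ with $\mathbb EZ_j\le\varepsilon^2/(2J+2)$ such that, simultaneously for all $(u,e)\in\mathcal G$,
$$\langle e-g_j,y_j-u\rangle\le\frac{\|y_{j-1}-u\|^2+\|y_j-u\|^2}{20h_j}+h_jZ_j.\tag{3}$$

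**Proof** Drop the index $j$. Let $\zeta_t'$ and $\zeta_t$ be the oracle errors at $p_t$ and $s_t$. Put $W_t=(\sigma+\|\zeta_t\|+\|\zeta_t'\|)^2$, so that $\mathbb EW_t\le9\sigma^2$. Since $\lambda(L+1/h)\le1/2$, inequality (2) gives
$$\|p_{t+1}-s_t\|^2\le\|p_t-s_t\|^2+2\lambda^2W_t.\tag{4}$$
By the characterization of the projection,
$$\frac{p_t-p_{t+1}}\lambda\in As_t+N_C(s_t)+\frac{s_t-x}{h}+\zeta_t .$$
Define $Q(s)=\langle e+(s-x)/h,\,s-u\rangle$. Monotonicity and (4) yield
$$\begin{aligned}2\lambda\big[Q(s_t)+\langle\zeta_t,s_t-u\rangle\big]&\le2\langle p_t-p_{t+1},s_t-u\rangle\\&=\|p_t-u\|^2-\|p_{t+1}-u\|^2+\|p_{t+1}-s_t\|^2-\|p_t-s_t\|^2\\&\le\|p_t-u\|^2-\|p_{t+1}-u\|^2+2\lambda^2W_t .\end{aligned}$$

The function $Q$ is convex, and $Q(y)=\langle e-g,y-u\rangle$. Sum over $t$ and divide by $2\lambda m=40h$. With $\bar\zeta=\frac1m\sum_t\zeta_t$, we obtain
$$\langle e-g,y-u\rangle\le\frac{\|p_1-u\|^2}{40h}+\frac\lambda m\sum_tW_t-\frac1m\sum_t\langle\zeta_t,s_t-p_1\rangle+\langle\bar\zeta,u-p_1\rangle .$$
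The last term is at most $\|p_1-u\|^2/(40h)+10h\|\bar\zeta\|^2$. Thus (3) holds with
$$Z=\frac{20}{m^2}\sum_tW_t-\frac1{hm}\sum_t\langle\zeta_t,s_t-p_1\rangle+10\|\bar\zeta\|^2,$$
which does not depend on $(u,e)$. The $\zeta_t$ are martingale differences, so $\mathbb EZ\le190\sigma^2/m\le\varepsilon^2/(2J+2)$. ∎

The next lemma is deterministic. It is where the inertial term is used.

**Lemma 4** Assume (A) and (B). Let $x_j,v_j$ obey Steps 1 and 3, and let the points $y_j$ satisfy (3) for all $(u,e)\in\mathcal G$. Then the pair $(u,e)\in\mathcal G$ with $u+h_Je=v_{J+1}$ satisfies
$$\|e\|^2+\frac{\|y_J-u\|^2}{h_J^2}\le\varepsilon^2+2\sum_{j=0}^JZ_j.\tag{5}$$

**Proof** For $-1\le j\le J$, with $h_{-1}=2h_0$, put
$$d_j=\frac{y_j-u}{h_j},\qquad w_j=\frac{v_{j+1}-u}{h_j}-e .$$
Then $w_J=0$ and $w_{-1}=d_{-1}-e$. Steps 1 and 3 give $x_j=\frac12(v_j+y_{j-1})$. Since $h_{j-1}=2h_j$, it follows that
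$$w_j=w_{j-1}+\tfrac12d_j,\qquad g_j-e=w_{j-1}+d_{j-1}-d_j .$$
Therefore
$$\begin{aligned}\langle e-g_j,d_j\rangle&=\|w_{j-1}\|^2-\|w_j\|^2+\tfrac54\|d_j\|^2-\langle d_{j-1},d_j\rangle\\&\ge\|w_{j-1}\|^2-\|w_j\|^2+\tfrac34\|d_j\|^2-\tfrac12\|d_{j-1}\|^2 .\end{aligned}$$
By (3), the left side is at most $\frac15\|d_{j-1}\|^2+\frac1{20}\|d_j\|^2+Z_j$. Hence
$$\|w_{j-1}\|^2-\|w_j\|^2+\tfrac7{10}\big(\|d_j\|^2-\|d_{j-1}\|^2\big)\le Z_j .$$
Summing over $j$ gives
$$\|d_{-1}-e\|^2-\tfrac7{10}\|d_{-1}\|^2+\tfrac7{10}\|d_J\|^2\le\sum_jZ_j.\tag{6}$$

Since $(z,0)\in\mathcal G$, we have $\langle e,u-z\rangle\ge0$. Thus
$$-2\langle e,d_{-1}\rangle=\frac{\langle e,u-v_0\rangle}{h_0}\ge-\varepsilon\|e\|\ge-\tfrac12\varepsilon^2-\tfrac12\|e\|^2 .$$
Expanding the first term of (6) now proves (5). ∎

**Theorem 1** Under (A)–(C), Algorithm 1 returns $\tilde y\in C$ with $\mathbb E\,r(\tilde y)\le18\varepsilon$. The number of calls is at most
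$$123(J+1)+240\frac{LR}\varepsilon+1200(J+1)^2\frac{\sigma^2}{\varepsilon^2}.\tag{7}$$
Suppose in addition that $C=H$, $\omega(t)=Lt$ and $A=\nabla f$ with $f$ convex. With AC-SA in Step 2, the same accuracy is reached with
$$O\Big(J+1+\sqrt{LR/\varepsilon}+(J+1)^2\sigma^2/\varepsilon^2\Big)$$
calls.

**Proof** The number of calls is at most $3\sum_jm_j$, which gives (7).

Take $(u,e)$ from Lemma 4, and put $h=h_J$ and $d=\|y_J-u\|/h$. Lemmas 3 and 4 give $\mathbb E(\|e\|^2+d^2)\le2\varepsilon^2$, so $\mathbb E(\|e\|+d)\le2\varepsilon$. The error $\zeta=\bar A-Ay_J$ satisfies $\mathbb E\|\zeta\|\le\varepsilon$. Since $h\varepsilon\le\delta$, concavity gives $\omega(ht)\le\varepsilon+t$ for all $t\ge0$.

We have $u=P_C(u-hAu+he)$. As $P_C$ is nonexpansive, the quantity $D=\|\tilde y-y_J\|/h$ satisfies
$$D\le2d+\omega(hd)+\|e\|+\|\zeta\|\le3d+\|e\|+\varepsilon+\|\zeta\| .$$
Hence $\mathbb ED\le8\varepsilon$. Finally $(y_J-\tilde y)/h-\bar A\in N_C(\tilde y)$, so
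$$r(\tilde y)\le D+\omega(hD)+\|\zeta\|\le2D+\varepsilon+\|\zeta\| .$$
This proves $\mathbb E\,r(\tilde y)\le18\varepsilon$.

For the convex case, fix $j$ and drop the index. Run $m$ steps of AC-SA from $p=y_{j-1}$ on $\varphi=f+\|\cdot-x\|^2/(2h)$. Let $y$ be the result and $\gamma=\varphi(y)-\varphi(y^*)$, so that $\|y-y^*\|^2\le2h\gamma$. For any $u$ and $e=\nabla f(u)$, convexity of $f$ and strong convexity of $\varphi$ give
$$\begin{aligned}\langle e-g,y-u\rangle&\le\gamma+\frac{\|u-y\|^2-\|u-y^*\|^2}{2h}\\&\le\gamma+\frac{\|u-y\|\,\|y-y^*\|}h\le21\gamma+\frac{\|u-y\|^2}{40h}.\end{aligned}$$
Since $\|p-y\|^2\le2\|p-u\|^2+2\|y-u\|^2$, inequality (3) holds with
$$hZ=21\gamma-\frac{\|p-y\|^2}{80h}.$$

Suppose $m^2\ge10^4c_1(1+Lh)$. Lemma 2 and the bound $\|p-y^*\|^2\le2\|p-y\|^2+4h\gamma$ give
$$(1-4\cdot10^{-4})\,\mathbb E\gamma\le\frac{2\cdot10^{-4}}h\,\mathbb E\|p-y\|^2+\frac{c_1h\sigma^2}m .$$
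Thus $\mathbb EZ\le22c_1\sigma^2/m$. The conclusion of Lemma 3 therefore holds with
$$m_j=O\big(\sqrt{1+Lh_j}+(J+1)\sigma^2/\varepsilon^2\big).$$
The rest of the argument is unchanged, and summing these $m_j$ gives the stated count. ∎

## 3 Lower Bounds and Optimality

Unless stated otherwise, $H$ is now infinite-dimensional. The hard instances have $C=H$ and, after a translation, $v_0=0$.

Identify $\mathbb R^k$ with the span of the first $k$ coordinates of $\mathbb R^n$. Let $P_k$ be the projection onto it, with $P_k=I$ for $k\ge n$. Write $\mathbf 1=(1,\dots,1)$.

**Definition 3** A monotone Lipschitz map $G:\mathbb R^n\to\mathbb R^n$ with $G(-\mathbf 1)=0$ is a *chain of length $n$ and height $\eta>0$* if
$$G(\xi)\in\mathbb R^{k+1}\quad\text{and}\quad\|G(\xi)\|\ge\eta\qquad\text{whenever }0\le k<n,\ \xi\in\mathbb R^k.$$
It is *slow* if also $|G_{k+1}(\xi)|\le1$ for all such $k$ and $\xi$.

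For $a>0$ and a linear isometry $U:\mathbb R^n\to H$, define
$$Ax=a\,UG\big(\sqrt n\,U^*x/R\big).\tag{8}$$
This operator is monotone and has a zero of norm $R$. If $G$ is $\Lambda$-Lipschitz, then $A$ is $a\Lambda\sqrt n/R$-Lipschitz. If $G$ is the gradient of a convex function, then so is $A$.

**Lemma 5** Let $G$ be a chain of length $n$ and height $\eta$, and let $\sigma>0$ and $N\ge1$. Suppose that either

1) $N\le n/20$; or

2) $G$ is slow and $N\le n(1+\sigma^2/a^2)/20$.

Then for every method with $N$ calls there are $U$ and an oracle of noise level $\sigma$ for (8) such that the output $\hat x$ satisfies $\mathbb E\|A\hat x\|\ge a\eta/3$.

**Proof** By scaling, assume $a=1$ and $R=\sqrt n$. Put $p=1$ in case 1) and $p=(1+\sigma^2/2)^{-1}$ in case 2). In both cases $pN\le n/10$. Put $q=1/(10N)$, and choose $\tau>0$ so small that
$$\Lambda\tau\le\eta/2,\qquad\Lambda^2\tau^2n/q\le\sigma^2/2 .$$

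*The oracle.* Given $x$, let $\xi=U^*x$. Let $k$ be the largest index with $|\xi_k|>\tau$, or $k=0$ if there is none. Put
$$V_0=P_kG(P_k\xi),\qquad V_1=G(P_k\xi)-V_0,\qquad V_2=G(\xi)-G(P_k\xi).$$
Draw independent Bernoulli variables $\beta,\beta'$ with means $p,q$, and return
$$U\big(V_0+\beta V_1/p+\beta'V_2/q\big).$$
This estimate is unbiased. Its variance is at most $(1/p-1)\|V_1\|^2+\Lambda^2\tau^2n/q\le\sigma^2$. Note that $V_1$ is supported on coordinate $k+1$.

*The isometry.* Take consecutive disjoint blocks, of sizes $D_1,\dots,D_n$, from an orthonormal sequence in $H$. Choose the columns $u_1,\dots,u_n$ of $U$ independently, with $u_l$ uniform in the $l$-th block.

Let $\beta_t,\beta_t'$ be the variables of call $t$, and let $k_t=\beta_1+\dots+\beta_t$. Consider an *ideal run* in which call $t$ uses $P_{k_{t-1}}\xi$ in place of $\xi$ and $0$ in place of $\beta'_t$. Denote its queries by $X_1,\dots,X_N$ and its output by $X_{N+1}$.

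Fix the seed and all $\beta_t$. By induction, the first $t$ ideal answers depend on $U$ only through the columns of index at most $k_t$. So if $k_{t-1}<l$, then $X_t$ is a function of $u_1,\dots,u_{l-1}$. Bessel's inequality gives
$$\mathbb P\big(k_{t-1}<l,\ |\langle X_t,u_l\rangle|>\tau\big)\le\mathbb E\Big[1_{\{k_{t-1}<l\}}\min\Big\{1,\frac{\|X_t\|^2}{\tau^2D_l}\Big\}\Big].\tag{9}$$
On the event $k_{t-1}<l$, the law of $X_t$ depends only on the first $l-1$ blocks. By dominated convergence we can therefore choose $D_1,\dots,D_n$ in turn so that the probabilities (9), summed over $t\le N+1$ and $l\le n$, total at most $1/10$.

*Conclusion.* We also have $\mathbb P(k_N\ge n)\le1/10$ by Markov's inequality, and the probability that some $\beta_t'$ equals $1$ is at most $1/10$. Outside these three exceptional events, the real run coincides with the ideal run, and $|\langle\hat x,u_n\rangle|\le\tau$. In that case
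$$\|A\hat x\|\ge\|G(P_{n-1}U^*\hat x)\|-\Lambda\tau\ge\eta/2 .$$
Thus $\mathbb E\|A\hat x\|\ge0.35\eta$ on average over $U$, and some fixed $U$ has the required property. ∎

**Remark 1** If all queries and the output lie in a prescribed ball, (9) lets us choose the $D_l$ independently of the method. For such methods, Lemma 5 holds in $\mathbb R^d$ for every $d\ge\sum_lD_l$.

**Example 1 (a bounded chain)** Let $J\ge1$ and $n=J^2$. For $\xi\in\mathbb R^n$ put $M_l=\max_{i\le l}\xi_i$. Starting from $B^0=0$, define for $j=1,\dots,J$ and $l=1,\dots,n$
$$\begin{gathered}s_j=(1-\|B^{j-1}\|)_+,\qquad T^j_0=0,\qquad T^j_l=(s_j+4^jM_l)_+,\\ b^j_l=T^j_l-T^j_{l-1},\qquad B^j=B^{j-1}+b^j .\end{gathered}$$
Let $B(\xi)=B^J$. Each level distributes a nonnegative mass over the positions where $\xi$ sets a new maximum. The offset $s_j$ shrinks as the earlier levels accumulate norm.

Finally, put $G(\xi)=B(y)$, where $y$ and $\mu\ge0$ satisfy
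$$\xi=y+\mu B(y),\qquad\|B(y)\|\le2,\qquad\mu\,(2-\|B(y)\|)=0.\tag{10}$$

**Lemma 6** The map $G$ of Example 1 is well defined. It is a slow chain of length $J^2$ and height $1/2$, it is $4^{J+1}$-Lipschitz, and $\|G\|\le2$.

**Proof** Let $\Delta$ denote the difference between the values of a quantity at two arguments.

*Monotonicity of $B$.* We have $b^j_l\ge0$ and $4^{-j}(T^j_l-s_j)\ge\xi_l$. The second inequality is an equality whenever $b^j_l>0$. This complementarity gives
$$\begin{aligned}\langle\Delta\xi,\Delta b^j\rangle&\ge4^{-j}\sum_l\Delta b^j_l\,(\Delta T^j_l-\Delta s_j)\\&=4^{-j}\Big(\tfrac12\|\Delta b^j\|^2+\tfrac12(\Delta T^j_n)^2-\Delta T_n^j\,\Delta s_j\Big)\\&\ge\tfrac12\,4^{-j}\big(\|\Delta b^j\|^2-(\Delta s_j)^2\big).\end{aligned}$$
Now $|\Delta s_j|\le\|\Delta B^{j-1}\|$ and $\|\Delta b^j\|^2\ge\frac12\|\Delta B^j\|^2-\|\Delta B^{j-1}\|^2$. Hence
$$\langle\Delta\xi,\Delta b^j\rangle\ge4^{-j-1}\|\Delta B^j\|^2-4^{-j}\|\Delta B^{j-1}\|^2 .$$
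Summing over $j$ gives
$$\langle\Delta\xi,\Delta B\rangle\ge4^{-J-1}\|\Delta B\|^2.\tag{11}$$
Also $B(-\mathbf 1)=0$.

*Definition of $G$.* The point $y_\mu=(I+\mu B)^{-1}\xi$ is continuous in $\mu\ge0$, and $\mu\|B(y_\mu)\|\le\|\xi+\mathbf 1\|$. So (10) has a solution, with $\mu=0$ if $\|B(\xi)\|\le2$ and by the intermediate value theorem otherwise.

In (10), the vector $\mu B(y)$ is normal to the ball of radius $2$ at $B(y)$. Normal cones are monotone, so (11) also holds with $G$ in place of $B$. Thus $G$ is single-valued, monotone and $4^{J+1}$-Lipschitz, and $G(-\mathbf 1)=0$.

*Support.* Let $\xi\in\mathbb R^k$ with $k<n$. Since $B(y)\ge0$, we have $y_l\le0$ for $l>k$.

If $\max_ly_l>0$, the running maximum of $y$ is constant from index $k$ on. Then $G(\xi)\in\mathbb R^k$.

If $\max_ly_l\le0$, then at $y$ we have $\|b^j\|\le T^j_n\le s_j$. By induction $\|B^j\|\le1$ for all $j$. Hence $\mu=0$ and $y=\xi$. The running maximum is constant from index $k+1$ on, so $G(\xi)\in\mathbb R^{k+1}$ and $|G_{k+1}(\xi)|\le1$.

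*Height.* Suppose that $\|G(\xi)\|<1/2$ for such a $\xi$. Then $y=\xi$ and $M_n\ge0$. All $b^j$ are nonnegative, so $\|B^{j-1}\|<1/2$ and $s_j>1/2$ for every $j$. Therefore
$$J\|G(\xi)\|\ge\sum_lG_l(\xi)=\sum_jT^j_n>J/2,$$
a contradiction. ∎

Example 1 is not a gradient. The convex chain rests on the following fact.

**Lemma 7** For every $m\ge0$, the function $F_m(u)=\sum_{j=1}^m30^{-j}\prod_{i\le j}u_i^2$ is convex and coordinatewise nondecreasing on $[0,1]^m$.

**Proof** Monotonicity is clear. We show by induction that $\ddot F_m\ge5\dot F_m^2$ along every line segment in the cube. This holds for $F_0=0$.

Write $F_m=u^2(1+E)/30$, where $u=u_1$ and $E=F_{m-1}(u_2,\dots,u_m)\in[0,1/29]$. Using $\ddot E\ge5\dot E^2$, we get
$$30\ddot F_m=2(1+E)\dot u^2+4u\dot u\dot E+u^2\ddot E\ge\dot u^2+u^2\dot E^2 .$$
By the Cauchy–Schwarz inequality,
$$(30\dot F_m)^2=\big(2u(1+E)\dot u+u^2\dot E\big)^2\le6(\dot u^2+u^2\dot E^2).$$
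Together these give $\ddot F_m\ge5\dot F_m^2$. ∎

**Example 2 (a convex chain)** Let $J\ge2$, $n=J^2$ and $\gamma=e^{-36J}$. Declare each index in $\{1,\dots,n\}$ a *cut*, independently with probability $1/J$. Let $l_1<\dots<l_m$ be the cuts, and let $l_0=0$. For $g\in\mathbb R^n_+$, define the block masses $z_i=\sum_{l_{i-1}<l\le l_i}g_l$, and put
$$\Phi(g)=\mathbb E\sum_{j=1}^m30^{-j}\prod_{i\le j}(1-z_i)_+^2,\qquad\Psi(g)=\Phi(g)+\gamma\sum_{l=1}^n\Big(lg_l+\frac{g_l^2}2\Big).$$
The expectation is over the cuts, so $\Phi$ is a deterministic function. Define
$$G(\xi)=\arg\min_{g\ge0}\ \{\Psi(g)-\langle\xi,g\rangle\}.$$

**Lemma 8** The map $G$ of Example 2 is the gradient of a convex function and is $e^{36J}$-Lipschitz. It is a slow chain of length $J^2$ and height $1/16$.

**Proof** Each $(1-z_i)_+$ is a convex function of $g$ with values in $[0,1]$. By Lemma 7, $\Phi$ is convex. It is also continuously differentiable and coordinatewise nonincreasing. Extended by $+\infty$ off the orthant, $\Psi$ is $\gamma$-strongly convex. So $G=\nabla\Psi^*$ is $1/\gamma$-Lipschitz. Since $\partial_l\Phi(0)\ge-2/29$ for all $l$, we have $G(-\mathbf 1)=0$.

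Fix $\xi\in\mathbb R^k$ with $k<n$, and let $g=G(\xi)$.

*Support.* Put $t=\min\{1,\sum_{l>k}g_l\}$ and $g'=(g_1,\dots,g_k,t,0,\dots,0)$. We show that $\Psi(g')\le\Psi(g)$.

A product in $\Phi$ with $l_j\le k$ is unchanged. A product with $l_j>k$ vanishes at $g'$ if $t=1$. If $t<1$, all mass beyond index $k$ is moved into the block containing $k+1$. This does not increase the product, because
$$(1-x-y)_+\le(1-x)_+(1-y)_+\qquad(x,y\ge0).$$
Hence $\Phi(g')\le\Phi(g)$.

The remaining sum in $\Psi$ does not increase either. This is clear if $g_{k+1}\ge1$. Otherwise its term of index $k+1$ grows by
$$(t-g_{k+1})\Big(k+1+\frac{t+g_{k+1}}2\Big)\le(k+2)\sum_{l>k+1}g_l,$$
which is at most the sum of the deleted terms.

As $\langle\xi,g'\rangle=\langle\xi,g\rangle$ and the minimizer is unique, $g=g'$. Thus $g\in\mathbb R^{k+1}$ and $0\le g_{k+1}\le1$.

*Height.* Suppose that $\|g\|<1/16$. Since $\xi_n=0$, optimality in the last coordinate gives
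$$-\partial_n\Phi(g)\le\gamma(n+g_n)\le2J^2e^{-36J}.\tag{12}$$

Scan the indices $1,\dots,n-1$, closing an interval as soon as its $g$-mass reaches $1/8$. This produces intervals $I_1,\dots,I_q$, possibly none. Let $I_{q+1}$ consist of the remaining indices, including $n$. All these intervals have mass at most $3/16$. By the Cauchy–Schwarz inequality,
$$\sum_{i\le q}\frac1{|I_i|}\le64\|g\|^2\le\frac14.\tag{13}$$

Let $\mathcal A$ be the event that $n$ is a cut and that each of $I_1,\dots,I_q$ contains a cut. On $\mathcal A$, every block meets at most two intervals, so all $z_i\le1/2$. Every term of $\Phi$ contributes a nonnegative amount to $-\partial_n\Phi$. Keeping only the term $j=m$ on $\mathcal A$, we get
$$-\partial_n\Phi(g)\ge\mathbb E\big[120^{-m}1_{\mathcal A}\big]=Y^n\,\mathbb P'(\mathcal A).$$
Here $Y=1-1/J+1/(120J)$. Under $\mathbb P'$ the cuts are independent with probability $\pi=1/(120JY)\ge1/(120J)$.

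We have $Y^n\ge(1-1/J)^{J^2}\ge e^{-2J}$. For $x>0$ we have $1-e^{-x}\ge x/(1+x)\ge e^{-1/x}$. With (13), this gives
$$\mathbb P'(\mathcal A)\ge\pi\prod_{i\le q}\big(1-e^{-\pi|I_i|}\big)\ge\pi\exp\Big(-\frac1{4\pi}\Big)\ge\frac{e^{-30J}}{120J}.$$
So $-\partial_n\Phi(g)\ge e^{-32J}/(120J)$. Since $e^{4J}>240J^3$ for $J\ge2$, this contradicts (12). ∎

**Example 3 (the classical affine chains; cf. Ref. [18])** Put $\xi_0=-1$ and
$$G^{(1)}_l(\xi)=\xi_l-\xi_{l-1},\qquad G^{(2)}(\xi)=\nabla\,\tfrac12\sum_{l=1}^n(\xi_l-\xi_{l-1})^2 .$$
Both maps are monotone, vanish at $-\mathbf 1$ and send $\mathbb R^k$ into $\mathbb R^{k+1}$. Their Lipschitz constants are at most $2$ and $4$. If $\xi_n=0$, then
$$\sum_lG^{(1)}_l(\xi)=\sum_ll\,G^{(2)}_l(\xi)=-1 .$$
By the Cauchy–Schwarz inequality, they are chains of heights $n^{-1/2}$ and $n^{-3/2}$.

We can now prove the main results. Let $\mathcal E_N$ be the infimum, over methods with $N$ calls, of the supremum of $\mathbb E\,r(\hat x)$ over all instances satisfying (A)–(C).

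**Theorem 2** Let $H$ be infinite-dimensional, let $\omega$ be any modulus, and let $R,\sigma>0$. Let $\varepsilon_N$ be the unique positive root of $\varepsilon=\omega(Re^{-\varepsilon\sqrt N/\sigma})$. There is $N_0=N_0(\omega,R,\sigma)$ such that
$$\frac{\varepsilon_N}{84}\le\mathcal E_N\le1800\,\varepsilon_N,\qquad\forall N\ge N_0 .$$
Algorithm 1 attains the upper bound for every $C$, and the lower bound already holds for $C=H$.

**Proof** Put $t_N=\varepsilon_N\sqrt N/\sigma$, so that $\sigma t_N/\sqrt N=\omega(Re^{-t_N})$. Since $\omega$ is positive away from $0$, we have $t_N\to\infty$. Hence $\varepsilon_N\to0$.

For the upper bound, run Algorithm 1 with $\varepsilon=100\varepsilon_N$, $\delta=Re^{-t_N}$ and a fixed $L$ satisfying (2). For large $N$ we have $J+1\le2t_N$. The last term of (7) is then at most $0.48N$, and the other two are $o(\sqrt N)$. So at most $N$ calls are made, and Theorem 1 applies.

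For the lower bound, take Example 1 with $J=\lfloor t_N/\ln8\rfloor$, which is at least $t_N/3$ for large $N$. Use $a=\varepsilon_N/14$ in (8). Put $\rho=R/(J4^J)$. Then $\rho\ge R8^{-J}\ge Re^{-t_N}$, so $\omega(\rho)\ge\varepsilon_N\ge4a$. By Lemma 6 and concavity,
$$\|Ax-Ay\|\le4a\min\{1,\|x-y\|/\rho\}\le\omega(\|x-y\|).$$
Thus (A) and (B) hold. Moreover,
$$\frac{J^2\sigma^2}{20a^2}\ge\frac{196}{180}\cdot\frac{t_N^2\sigma^2}{\varepsilon_N^2}\ge N .$$
Lemma 5 gives $\mathcal E_N\ge a/6=\varepsilon_N/84$. ∎

For a Hölder modulus $\omega(t)=Mt^\nu$ with $0<\nu\le1$, the root satisfies
$$\varepsilon_N\sim\frac{\sigma\ln N}{2\nu\sqrt N}.$$
For large $N$, passing from Lipschitz to Hölder continuity therefore costs a factor of order $1/\nu$ in the residual. If $\omega(t)=\ln^{-b}(1/t)$ near $0$, with $b>0$, then $\varepsilon_N\sim(\sigma^2/N)^{b/(2b+2)}$.

**Theorem 3** There is an absolute constant $\kappa_0$ with the following property. Let $\omega(t)=Lt$, $\sigma>0$ and $\kappa=LR/\varepsilon\ge\kappa_0$. Let $H$ be infinite-dimensional, or let $H=\mathbb R^d$ with $d\ge d_0(\kappa,\sigma/\varepsilon)$. Up to absolute constant factors, the least number of calls that guarantees $\mathbb E\,r(\hat x)\le\varepsilon$ is

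1) $\displaystyle\kappa+\frac{\sigma^2}{\varepsilon^2}\ln^2\kappa$ over all instances satisfying (A)–(C);

2) $\displaystyle\sqrt\kappa+\frac{\sigma^2}{\varepsilon^2}\ln^2\kappa$ over those with $C=H$ and $A=\nabla f$ for a convex $f$.

**Proof** The upper bounds follow from Theorem 1, with accuracy parameter $\varepsilon/18$ and $\delta=\varepsilon/(18L)$.

*Infinite dimension.* Take Example 2 with $a=49\varepsilon$ and the largest $J$ such that $49Je^{36J}\le\kappa$. For large $\kappa_0$, this $J$ is at least $2$ and is of order $\ln\kappa$. The operator (8) is an $L$-Lipschitz gradient of a convex function, and $a\eta/3>\varepsilon$. Lemma 5 shows that $\Omega(\sigma^2\varepsilon^{-2}\ln^2\kappa)$ calls are needed in both classes.

Next take $G^{(1)}$ with $n=\lfloor\kappa/8\rfloor$ and $a=4\varepsilon\sqrt n$, or $G^{(2)}$ with $n=\lfloor\sqrt\kappa/4\rfloor$ and $a=4\varepsilon n^{3/2}$. In each case (8) is $L$-Lipschitz and $a\eta/3>\varepsilon$. Lemma 5 gives the lower bounds $\Omega(\kappa)$ and $\Omega(\sqrt\kappa)$, respectively. The larger of two lower bounds is at least half their sum.

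*Finite dimension.* By Remark 1, the same bounds hold in $\mathbb R^d$, for large $d$, for methods confined to the ball of radius $5R$. We reduce arbitrary methods to these by a soft projection, as in Ref. [13].

Fix a smooth concave nondecreasing function $\chi$ that equals $t$ on $[0,4]$ and equals $5$ for large $t$. Put $S(x)=R\,\chi(\|x\|/R)\,x/\|x\|$, with $S(0)=0$. Then $\|S\|\le5R$ and $\|DS\|\le1$. The derivative $DS$ is $c_2/R$-Lipschitz for an absolute constant $c_2\ge1$.

Let $\Pi$ be the projection onto the ball of radius $2R$. Given a monotone $L$-Lipschitz operator $A$ with a zero $z$, $\|z\|\le R$, define
$$A'x=DS(x)^*A(Sx)+12c_2L\,(x-\Pi x).$$
We have $\|A(Sx)\|\le6LR$. So $A'$ is $O(L)$-Lipschitz, it vanishes at $z$, and it is a gradient if $A$ is.

The operator $A'$ is monotone on the ball of radius $4R$, where $S$ is the identity. By Taylor's formula, its first term becomes monotone on all of $\mathbb R^d$ after adding $6c_2LI$. Outside that ball, the derivative of its second term is at least $6c_2LI$. Splitting any segment at the sphere of radius $4R$ shows that $A'$ is monotone.

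We also have $\|A'x\|\ge\frac12\|A(Sx)\|$ for all $x$, as three cases show:

- For $\|x\|\le2R$, we have $A'x=Ax=A(Sx)$.
- For $2R\le\|x\|\le4R$, we have $A'x=Ax+\mu x$ with $\mu\ge0$. Also $\langle Ax,x\rangle\ge\langle Ax,z\rangle\ge-\frac12\|Ax\|\|x\|$. Hence $\|A'x\|^2\ge\frac34\|Ax\|^2$.
- For $\|x\|\ge4R$, we have $\|A'x\|\ge24LR-6LR\ge\|A(Sx)\|$.

One call for $A$ at $Sx$ simulates one call for $A'$ at $x$, with no larger variance. Hence an unrestricted method with accuracy $\varepsilon$ for $A'$ yields a method with accuracy $2\varepsilon$ for $A$ that is confined to the ball of radius $5R$. This changes $L$ and $\varepsilon$ only by absolute factors, so the lower bounds follow. ∎

## 4 Conclusions

For monotone variational inequalities in infinite-dimensional Hilbert space with unbiased evaluations of bounded variance, we have determined the optimal large-sample residual for every modulus of continuity. A double inertial relaxed Tseng scheme attains it. For Lipschitz monotone operators and for smooth convex functions, the dimension-free noise term contains exactly two powers of the logarithm.

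The operators (8) are monotone and sequentially weakly continuous, and all their zeros solve the dual problem. They therefore satisfy Assumptions (A)–(D) of Ref. [1], and the lower bounds apply to that class under noisy evaluations. The upper bounds require monotonicity and knowledge of $\omega$, $R$ and $\sigma$, and they are not claimed for quasimonotone operators. The lower bounds do not cover low dimensions, or oracles that allow one noise sample to be reused at several points.
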